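# The Worst Case of Howard's Algorithm for Tridiagonal Max-Min Problems Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Howard's algorithm for the problem $\max_{b\in\mathcal B}\min_{a\in\mathcal A}(B^{a,b}x-c^{a,b})=0$ when the $B^{a,b}$ are $N\times N$ tridiagonal, strictly diagonally dominant M-matrices, as in three-point schemes for one-dimensional Isaacs equations. For control sets of any fixed size $m\ge2$, and with no restriction on the size of the coefficients, we prove that the worst-case number of outer iterations is $N^{(1/2+o(1))\log_2N}$. The upper bound replaces the usual bound $m^N$ and holds for every initial policy and every tie-breaking rule. The lower bound holds already when each player has two controls and each row depends on only one player. Thus the linear bound known for the double-obstacle problem has no polynomial analogue for general tridiagonal max-min problems.

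**Key words.** Howard's algorithm, policy iteration, max-min problem, tridiagonal M-matrix, stochastic game, worst-case complexity

**AMS subject classifications.** 65K15, 90C47, 91A15, 68Q25

## 1. Introduction

This paper is concerned with the number of policy iterations needed to solve the problem

$$\text{find }x\in\mathbb R^N,\qquad \max_{b\in\mathcal B}\min_{a\in\mathcal A}\big(B^{a,b}x-c^{a,b}\big)=0, \tag{1.1}$$

where $\mathcal A$ and $\mathcal B$ are finite sets, the $B^{a,b}$ are M-matrices, and the maximum and minimum are taken row by row. The two-player form of Howard's algorithm [12] goes back to Hoffman and Karp [11]. It freezes the control $b$ in every row, solves the remaining min problem, and then updates all the frozen controls at once.

Bokanowski, Maroso, and Zidani [2] studied this method under the name Ho-3. They gave the general bound $\mathrm{Card}(\mathcal B)^N$ on the number of iterations. They reduced it to $N+1$ for the double-obstacle problem

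$$\max\big(\min(Ax-f,\ x-g),\ x-h\big)=0,$$

which is an instance of (1.1) with two controls for each player, and they illustrated this result on a tridiagonal example. We ask how much of this gain survives if the matrices remain tridiagonal but the obstacles are replaced by arbitrary three-point rows.

Without structural assumptions, policy iteration can take exponentially many steps. This was shown by Friedmann [7] for games, by Fearnley [5] for Markov decision processes, and recently by Zhong and Ye [16] for deterministic processes with two actions per state. These examples are not tridiagonal. For turn-based discounted games, Hansen, Miltersen, and Zwick [10] proved a polynomial bound when the discount factor is fixed, but that bound blows up as the factor tends to 1.

Better guarantees are known for other algorithms. They include a strongly polynomial bound for a class of controlled queues with one player [15]. Running times that are quasi-polynomial in the length of the input have been obtained for stochastic games of bounded treewidth [4] and announced for general turn-based stochastic mean-payoff games [14]. For Algorithm Ho-3 on tridiagonal problems, we know of no earlier superpolynomial lower bound, and of no earlier subexponential upper bound that is independent of the coefficients.

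We prove bounds of both kinds, and they match. For tridiagonal, strictly diagonally dominant M-matrices and a fixed number $m\ge 2$ of controls, the worst-case number of iterations is

$$N^{(\frac12+o(1))\log_2N}.$$

The precise statement is Theorem 2.1. Like the bounds of [2], it measures the count in terms of $N$ and $m$ only. Our examples use coefficients of very different sizes (see Remark 4.7).

The upper bound is proved in section 3. We reduce it to counting the affine pieces of certain functions of one variable, and we count them by shooting from both ends of an interval. The halving argument is modeled on Gusfield's bound for parametric shortest paths [9]; see also [6, 8]. Here the shooting maps act on the plane and can fold lines, and an invariant cone is needed to close the recursion.

The lower bound is proved in section 4. We show how to make the algorithm replay a given run $n$ times, at a cost in rows that is proportional to $n$ and doubles at each level of the recursion. Recursions that multiply the number of breakpoints are familiar from parametric shortest paths [3, 13], and our use of a transformation followed by its undoing resembles Bennett's [1]. A large number of breakpoints does not suffice for our purpose, since one policy iteration may pass many of them. We therefore use two subsystems that take turns in holding the iterate back.

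## 2. Notations and preliminaries

Logarithms are in base 2, the function $\operatorname{sgn}$ takes the values $-1,0,1$, and "component" of a set means connected component. We make the following assumptions.

**(H1)** The sets $\mathcal A$ and $\mathcal B$ are nonempty and have at most $m$ elements, where $m\ge2$.

**(H2)** With the convention $x_0=x_{N+1}=0$, the $i$th entry of $B^{a,b}x-c^{a,b}$ is $f_i^{a,b}(x_{i-1},x_i,x_{i+1})$, where

$$f_i^{a,b}(u,v,w)=d_i^{a,b}v-p_i^{a,b}u-q_i^{a,b}w-c_i^{a,b},\qquad p_i^{a,b},q_i^{a,b}\ge0,\quad d_i^{a,b}>p_i^{a,b}+q_i^{a,b}.$$

*Example 1.* The upwind three-point scheme for the Dirichlet problem

$$\max_{b}\min_{a}\big(u-\sigma(s,a,b)^2u''-\mu(s,a,b)u'-f(s,a,b)\big)=0,\qquad s\in(0,1),$$

satisfies (H2). So does an implicit Euler step for the corresponding parabolic equation.

*Example 2.* In a discounted stochastic game on a path, $B^{a,b}=I-\zeta P^{a,b}$, where $0<\zeta<1$ and $P^{a,b}$ is a tridiagonal stochastic matrix. Then (H2) holds. The game is *turn-based* if each row depends on only one of the controls $a$ and $b$.

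Set $f_i^b:=\min_a f_i^{a,b}$ and $g_i:=\max_b f_i^b$. For $\beta\in\mathcal B^N$, define

$$F_i^\beta(x):=f_i^{\beta_i}(x_{i-1},x_i,x_{i+1}),\qquad G_i(x):=g_i(x_{i-1},x_i,x_{i+1}).$$

**Algorithm Ho-3** ([2, section 5.1]). Choose $\beta^1\in\mathcal B^N$. For $k=1,2,\dots$:

(i) Solve $F^{\beta^k}(x^k)=0$. Stop if $G(x^k)=0$.

(ii) For each $i$, choose $\beta_i^{k+1}\in\operatorname{argmax}_b f_i^b(x_{i-1}^k,x_i^k,x_{i+1}^k)$.

The *number of iterations* is the number of vectors $x^k$ computed. Under (H1)–(H2), the equations $F^\beta(x)=0$ and $G(x)=0$ have unique solutions, the algorithm stops, and $x^{k+1}\le x^k$ [2, Theorems 2.1, 5.1, and 5.2].

We use two elementary facts. First, an increment of $f_i^b$ or $g_i$ is a convex combination of the corresponding increments of the $f_i^{a,b}$. The difference of two solutions therefore solves a linear system of the form (H2). By the maximum principle, if the boundary value $x_{N+1}$ is allowed to vary, each entry of the solution is a nondecreasing, 1-Lipschitz function of it. The solution also depends continuously on the coefficients.

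Second, if the zero set of a continuous function on $\mathbb R$ has at most $h$ components, then its sign changes at most $2h$ times along a monotone sequence.

Let $I(N,m)$ be the largest number of iterations over all problems satisfying (H1)–(H2), all initial policies, and all choices in step (ii).

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $N\ge4$ and $m\ge2$,*

$$\tfrac12\log^2N-C\log N\log\log N\ \le\ \log I(N,m)\ \le\ \tfrac12\log^2N+C\log N\log m.$$

The upper bound follows from Theorem 3.1. The lower bound follows from Theorem 4.1, where one can take $r=\log N-\log\log N-O(1)$.

*Remark 2.2.* Strict dominance may be replaced by the assumption that all matrices obtained by choosing controls row by row are nonsingular tridiagonal M-matrices. Indeed, by [2, Theorem 2.1], the equation $\min_{a,b}(B^{a,b}v-\mathbf 1)=0$ then has a solution $v$, which is positive. The change of unknown $x=\operatorname{diag}(v)x'$ gives (H2) and does not affect the algorithm.

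## 3. The upper bound

**Theorem 3.1.** *Assume (H1)–(H2), and let $r=\lceil\log N\rceil$. For any initial policy and any choices in step (ii), Algorithm Ho-3 stops after at most*

$$2N^3m^{4r+7}\,2^{r(r+1)/2}$$

*iterations.*

### 3.1. Reduction to functions of one variable

For $w\in\mathbb R$, consider the system

$$g_j(x_{j-1},x_j,x_{j+1})=0\quad(1\le j\le i),\qquad x_0=0,\quad x_{i+1}=w.$$

Let $\xi_i(w)$ be the entry $x_i$ of its solution, and set $\xi_0:=0$. Define $\chi_i^b(w)$ in the same way, with $f_i^b$ in place of $g_i$ in the last equation.

Since $\xi_{i-1}$ is 1-Lipschitz, the function $v\mapsto f_i^b(\xi_{i-1}(v),v,w)$ is strictly increasing. It vanishes at $\chi_i^b(w)$. Hence, whenever $G_j(x)=0$ for all $j<i$,

$$\operatorname{sgn}f_i^b(x_{i-1},x_i,x_{i+1})=\operatorname{sgn}\big(x_i-\chi_i^b(x_{i+1})\big). \tag{3.1}$$

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, each $\chi_i^b$ is piecewise affine with at most $Q:=Nm^{4r+4}2^{r(r+1)/2}$ pieces.*

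The proof is given in section 3.2.

*Proof of Theorem 3.1.* At iteration $k$, define the *rank* of $b$ in row $i$ as the number of $b'\in\mathcal B$ such that $\chi_i^{b'}(x_{i+1}^k)<\chi_i^b(x_{i+1}^k)$. A *phase* is a maximal sequence of consecutive iterations during which no rank changes.

The zero set of $\chi_i^b-\chi_i^{b'}$ has at most $2Q$ components, and $x_{i+1}^k$ is monotone in $k$. So the number of phases is at most

$$1+N\binom m2\,4Q\le2Nm^2Q.$$

Fix an iteration $k$, and let $i$ be the first row in which $\beta_i^k$ has positive rank. We claim that $G_j(x^k)=0$ for $j<i$. Indeed, if this holds in the rows before $j$, then (3.1) gives

$$x_j^k=\chi_j^{\beta_j^k}(x_{j+1}^k)=\min_b\chi_j^b(x_{j+1}^k).$$

By (3.1) again, $f_j^b\le0$ at $x^k$, with equality exactly for the controls of rank 0. This proves the claim and shows that $\beta_j^{k+1}$ has rank 0 for $j<i$. If there is no row of positive rank, the same argument shows that the algorithm stops.

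In row $i$, (3.1) gives $G_i(x^k)>0$, and it shows that every maximizing control has smaller rank than $\beta_i^k$. Thus, within a phase, each iteration either moves the first row of positive rank to the right or lowers the rank in that row. A phase therefore contains at most $N(m-1)+1\le Nm$ iterations, and the total is at most $2N^2m^3Q$. ∎

### 3.2. Counting the pieces

Assume for the moment that all $p_i^{a,b}$ and $q_i^{a,b}$ are positive. Then $g_i(u,v,w)=0$ is equivalent to

$$w=\varphi_i(u,v):=\max_b\min_a\varphi_i^{a,b}(u,v),\qquad \varphi_i^{a,b}(u,v):=\frac{d_i^{a,b}v-p_i^{a,b}u-c_i^{a,b}}{q_i^{a,b}}.$$

An *orbit* is a vector $X=(X_0,\dots,X_{N+1})$ such that $X_{i+1}=\varphi_i(X_{i-1},X_i)$ for $1\le i\le N$. No boundary condition is imposed. Put $z_i(X):=(X_{i-1},X_i)$. Since $\varphi_i(\cdot,v)$ is a decreasing bijection, each $z_i$ is a piecewise affine homeomorphism from the set of orbits onto $\mathbb R^2$.

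Consider the cone $\mathcal K:=\{(u,v):0\le u\le v\}$. For $\delta\in\mathcal K$, assumption (H2) gives $\varphi_i^{a,b}(z+\delta)\ge\varphi_i^{a,b}(z)+\delta_2$. The same inequality holds for $\varphi_i$. Therefore

$$z_i(X')-z_i(X)\in\mathcal K\ \Longrightarrow\ z_j(X')-z_j(X)\in\mathcal K\quad\text{for all }j\ge i. \tag{3.2}$$

We call a line *rising* if it has a direction vector in $\mathcal K$.

The *tests of level $l$* are the nonconstant differences $\varphi_l^{a,b}-\varphi_l^{a',b'}$, taken once for each unordered pair. There are at most $K:=\binom{m^2}{2}$ of them, and $2K<m^4$. On an orbit $X$, a test of level $l$ is evaluated at $z_l(X)$.

If all tests of level $l$ have the same signs at two points, then $\varphi_l$ is affine on the segment joining them. By induction on $l$, we obtain the following property.

**(A)** If two orbits $X,X'$ give the same signs to all tests of levels $i,\dots,j-1$, then $z_j\circ z_i^{-1}$ is affine on the segment $[z_i(X),z_i(X')]$.

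Let $h(n)$ be the largest number of components of a set

$$Z=\{X:\ z_i(X)\in\Lambda,\ z_j(X)\in\Lambda'\}, \tag{3.3}$$

where $0\le j-i\le n$, the line $\Lambda$ is rising, and $\Lambda'$ is any line. Clearly $h(0)=1$.

**Lemma 3.3.** *For all $n\ge0$, we have $h(2n+1)\le m^4(2n+2)h(n)$. Consequently,*

$$h(2^r-1)\le m^{4r}2^{r(r+1)/2}.$$

*Proof.* Consider (3.3) with $j-i\le2n+1$. Choose one orbit in each component of $Z$. Number these orbits $X^1,\dots,X^M$ in their order along $\Lambda$, in the direction belonging to $\mathcal K$. By (3.2),

$$z_l(X^{\nu+1})-z_l(X^\nu)\in\mathcal K\setminus\{0\}\qquad(l\ge i). \tag{3.4}$$

In particular, the points $z_j(X^\nu)$ are also in order along $\Lambda'$.

Two consecutive orbits must give different signs to some test of a level in $[i,j)$. Otherwise, (A) would place them in the same component of $Z$. Fix a test $\sigma$ of level $l\in[i,j)$, and let $\Lambda''$ be its zero line. We show that the sign of $\sigma(z_l(X^\nu))$ changes at most $2h(n)$ times.

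*Case 1: $l-i\le n$.* Consider $\sigma\circ z_l\circ z_i^{-1}$ on the line $\Lambda$. Its zero set has at most $h(n)$ components by definition, and the claim follows.

*Case 2: $\Lambda''$ is not rising.* The linear part of $\sigma$ has a constant nonzero sign on $\mathcal K\setminus\{0\}$. By (3.4), the sequence $\sigma(z_l(X^\nu))$ is strictly monotone. Its sign changes at most twice.

*Case 3: $l-i>n$ and $\Lambda''$ is rising.* Now $j-l\le n$. Consider $\sigma\circ z_l\circ z_j^{-1}$ on the line $\Lambda'$. Its zero set is homeomorphic to

$$\{X:\ z_l(X)\in\Lambda'',\ z_j(X)\in\Lambda'\},$$

which has at most $h(n)$ components. Since the $z_j(X^\nu)$ are in order along $\Lambda'$, the claim follows again.

Summing over the tests gives $M\le1+2K(2n+1)h(n)\le m^4(2n+2)h(n)$. The second assertion follows by induction. ∎

*Proof of Proposition 3.2.* The function $\chi_i^b$ is the function $\xi_i$ of the problem in which the control $b$ is frozen in row $i$. So it suffices to treat $\xi_i$.

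Suppose first that all $p_j^{a,b}$ and $q_j^{a,b}$ are positive. Let $X(s)$ be the orbit with $z_1(X(s))=(0,s)$. These initial points form a rising line. For each test of level at most $i$, the set of $s$ where it vanishes has at most $h(N-1)$ components. The endpoints of all these components divide $\mathbb R$ into at most

$$1+2NKh(N-1)\le Q$$

intervals. By (A), both $X_i(s)$ and $X_{i+1}(s)$ are affine on each interval. By (3.2), the slopes of $X_{i+1}(s)$ are at least 1. Since $X_i(s)=\xi_i(X_{i+1}(s))$, the function $\xi_i$ has at most $Q$ pieces.

In general, replace every triple $(p,q,d)$ by $(p+\varepsilon,q+\varepsilon,d+2\varepsilon)$. The resulting functions $\xi_i^\varepsilon$ have at most $Q-1$ breakpoints and converge pointwise to $\xi_i$. Along a subsequence, the breakpoints converge in $[-\infty,+\infty]$. The continuous function $\xi_i$ is affine between their limits. ∎

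## 4. The lower bound

**Theorem 4.1.** *Let $r\ge1$ be an integer and $N\ge14\,r\,2^r+5$. There is a problem (1.1) satisfying (H2), with $\mathcal A=\mathcal B=\{0,1\}$, such that:*

(i) *each row depends on at most one of the controls, and all entries adjacent to the diagonal are negative;*

(ii) *Algorithm Ho-3, started from $\beta^1=0$, performs at least $2^{r(r+1)/2}$ iterations, whatever the tie-breaking rule.*

We first work in a reduced model. It describes the regime in which all unknowns are close to a common value, and their rescaled differences are computed one after another from the two ends of the interval.

### 4.1. A reduced model

A *gate* transforms an input $y$ into an output, in a way that may depend on a parameter $t$. It has a *threshold* $\theta>0$, a *ratio* $\gamma>0$, and a *gain* $\mu>0$. Set

$$\ell^0(z):=z,\qquad \ell^1(z):=\theta+\gamma(z-\theta).$$

If $\gamma\ge1$, the gate is *convex*, and we put $\ell:=\max(\ell^0,\ell^1)$. If $\gamma<1$, the gate is a *switch*. It then has a state $b\in\{0,1\}$, and we put $\ell:=\ell^b$. In addition, each gate is of one of two types.

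- An *absolute* gate has argument $z=y$ and output $\mu\ell(z)$.
- A *relative* gate has argument $z=y-t$ and output $t+\mu\ell(z)$. For this type we require $\mu\max(1,\gamma)\le1$.

Multiplication by $\mu$ is an absolute gate with $\gamma=1$. In a given state, the output of any gate is the maximum of at most two functions

$$\lambda y+\lambda't+\text{const},\qquad \lambda>0,\quad\lambda'\ge0. \tag{4.1}$$

Relative gates commute with translations: adding a constant to both $y$ and $t$ adds it to the output and leaves the argument unchanged.

A *chain* is a finite sequence of gates, the first and last of which are absolute. The first input is $t$, and each output is the input of the next gate. A *block* is a sequence of consecutive gates of the same type. The *order* of a chain is its number of maximal absolute blocks.

For fixed states, every input and output in a chain is a continuous increasing bijection of $t\in\mathbb R$. All of them are positive for $t>0$, because $\ell(0)\ge0$ for every gate.

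To *update* a chain at time $t$, we first compute all arguments using the current states. We then put each switch in state 0 if $z<\theta$, and in state 1 if $z>\theta$. Since

$$\ell^0(z)-\ell^1(z)=(1-\gamma)(z-\theta), \tag{4.2}$$

this selects the state with the smaller output. The case $z=\theta$ is called a *tie*.

We use two chains. Chain 1 is *on duty* at odd steps, and chain 2 is on duty at even steps.

**Definition 4.2.** A *schedule* of even length $T$ for two chains is a sequence of positive times $t^1,\dots,t^T$ with the following properties. Start with all switches in state 0. At step $k$, evaluate both chains at time $t^k$ and then update them. We require that:

(a) no tie occurs;

(b) the chain on duty has output 1;

(c) the other chain has output less than 1 if $k<T$, and greater than 1 if $k=T$.

The reversed inequality at the last step will allow us to pass from one copy of a schedule to the next.

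*Remark 4.3.* Schedules are stable under perturbation. Suppose that, for all states, the outputs of the two chains and the quantities $z-\theta$ of their switches are changed slightly, locally uniformly in $t$. The latter quantities may also be multiplied by positive constants. A small change of each $t^k$ restores (b), because the output is continuous and strictly increasing. All other conditions are strict inequalities. Hence a schedule with the same sequence of states exists.

We also need blocks that represent prescribed functions. Let $\psi$ be continuous and piecewise affine, with positive slopes, $\psi(0)=0$, and finitely many kinks, all positive. The block $[\psi]$ has one absolute gate for each kink, **in decreasing order of the kinks**. The threshold of this gate is the kink, its gain is 1, and its ratio is the right slope of $\psi$ divided by the left slope. The block ends with a multiplication by $\psi'(0)$.

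The switches of $[\psi]$ correspond to the concave kinks $\omega_1<\dots<\omega_\nu$. Set $\omega_0=-\infty$ and $\omega_{\nu+1}=+\infty$. The block is in *position $\pi$* if the switches at $\omega_1,\dots,\omega_\pi$ are in state 1 and the others are in state 0.

**Lemma 4.4.** *Let $[\psi]$ be in position $\pi$, with input $y$.*

(i) *The output is $\psi(y)$ for $\omega_\pi\le y\le\omega_{\pi+1}$. Beyond $\omega_{\pi+1}$, it continues with unchanged slope up to the next kink of $\psi$. If $\psi$ is concave, the output is affine on all of $\mathbb R$.*

(ii) *If $\omega_{\pi'}<y<\omega_{\pi'+1}$ with $\pi'\ge\pi-1$, then the update has no tie and leads to position $\pi'$.*

The proof is given in Appendix A.

### 4.2. Repeating a schedule

**Proposition 4.5.** *Suppose that two chains of order $J$, with at most $M$ gates each, have a schedule of length $T$. For every integer $n\ge2$, there are two chains of order $2J$, with at most $M+7Jn$ gates each, that have a schedule of length $n(T+4)-4$.*

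The idea is to make all the given gates relative, so that they can be reused at translated times. Four extra steps separate consecutive uses.

*Proof.* Each modification below is made in both chains.

**Step 1: making the given gates relative.** Choose $\kappa>0$ such that $\kappa\mu\max(1,\gamma)\le1$ for every absolute gate, and let $R>1$. Consider a maximal absolute block $H$, with gates $(\theta_l,\gamma_l,\mu_l)$ for $1\le l\le\nu$. Replace it by the following sequence:

- a multiplication by $R$;
- the relative gates $(R\kappa^{l-1}\theta_l,\ \gamma_l,\ \kappa\mu_l)$ for $1\le l\le\nu$;
- a multiplication by $\varepsilon_H:=1/(R\kappa^\nu)$.

Give corresponding switches the same states, and let $y$ be the input. By induction on $l$, the argument of the $l$th relative gate is $R\kappa^{l-1}$ times the argument of the $l$th gate of $H$ for the input $y-t/R$. The new output is therefore

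$$H(y-t/R)+\varepsilon_Ht.$$

By Remark 4.3, we can fix $R$ so large that the new chains have a schedule $t^1,\dots,t^T$ and all $\varepsilon_H<1$.

We call the set of all relative gates the *core*. The remaining gates of each chain are $2J$ multiplications, separated from one another by core gates.

**Step 2: resetting the core.** Choose $L$ larger than every input received by a multiplication by $R$ during the schedule. Replace each of these multiplications by an absolute switch $S_0$ with threshold $L$, gain $R$, and ratio $1/(2R)$. Its outputs in states 0 and 1 are

$$Ry\qquad\text{and}\qquad RL+\tfrac12(y-L).$$

These switches stay in state 0 during the schedule. We append three steps, on which conditions (b) and (c) are not imposed.

Choose $t^{T+1}$ so large that all inputs of the switches $S_0$ exceed $L$, and each chain's output exceeds all its previous outputs. The update puts every $S_0$ in state 1. Any ties in the core at this step can be removed by arbitrarily small changes of the thresholds, made successively from the beginning of each chain to its end. By Remark 4.3, this preserves the schedule, with slightly changed times, and the strict inequalities just imposed.

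Now fix any states of the core and let $t\to+\infty$. After each gate, the quotient $y/t$ tends to a limit in $(0,1)$. Indeed, the limit after the first gate is $1/2$. An absolute gate multiplies it by $1/2$ or by $\varepsilon_H$. A relative gate changes a limit $\tau\in(0,1)$ into $1-\lambda(1-\tau)$, with $0<\lambda\le1$.

Thus all inputs and outputs tend to $+\infty$, while all arguments $y-t$ in the core tend to $-\infty$. We can therefore choose $t^{T+2}$, and then $t^{T+3}$, so large that at each of these steps:

- every $S_0$ stays in state 1, and every core switch is put in state 0, without ties;
- each chain's output exceeds its output at the preceding step.

Let $W>L$ bound all inputs and outputs of all gates during these $T+3$ steps.

**Step 3: periodic extension.** For large $P$, we define functions $S$ and $V_H$. For $y=jP+u$, with $0\le j\le n-2$ and $0\le u\le P$, set

$$\begin{aligned}
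S(y)&:=jP+\max\Big(\min\big(Ru,\ RL+\tfrac12(u-L)\big),\ P+R(u-P)\Big),\\
V_H(y)&:=jP+\max\big(\varepsilon_Hu,\ P+2(u-P)\big).
\end{aligned}$$

Outside $[0,(n-1)P]$, extend $S$ with slope $R$ and $V_H$ with slope $\varepsilon_H$. Within a period, their convex kinks are at

$$u=L+\frac{R-1}{R-1/2}\,P\qquad\text{and}\qquad u=\frac{P}{2-\varepsilon_H},$$

respectively. Fix $P$ so large that these numbers lie in $(W,P)$. Both functions are then continuous and fix the points $0,P,\dots,(n-1)P$. For $1\le j\le n-1$, the $j$th concave kink of $S$ is $(j-1)P+L$, and that of $V_H$ is $jP$.

Replace each $S_0$ by $[S]$, and each multiplication by $\varepsilon_H$ by $[V_H]$. We run the chains in rounds $j=0,\dots,n-1$ and maintain the following invariant:

*At the start of round $j$, the core is in state 0 and all the new blocks are in position $j$.*

This holds for $j=0$. Round $j$ begins with the times $jP+t^k$, $1\le k\le T$, and the last round ends there. For $j<n-1$, we continue with $k=T+1,T+2,T+3$.

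During these steps, the core and the new blocks reproduce the computation of Step 2, translated by $jP$. Indeed, the core commutes with translations, and the translated inputs lie in $(jP,jP+W]$. By Lemma 4.4, each $[V_H]$ stays in position $j$ and acts there as the translate of the multiplication by $\varepsilon_H$. By the same lemma, $[S]$ in positions $j$ and $j+1$ acts as the translate of $S_0$ in states 0 and 1, and it moves to position $j+1$ at step $T+1$.

For $j<n-1$, we finish the round with a step $T+4$ at time $(j+1)P+\eta$. For $\eta=0$, every core gate and every new block has input and output $(j+1)P$, and every core argument is 0. For small $\eta>0$, these inputs and outputs are slightly larger. The core then stays in state 0, the blocks $[S]$ stay in position $j+1$, and the blocks $[V_H]$ move to position $j+1$. There are no ties, and the invariant is restored.

Fix one chain, and let $Y_{j,k}$ be its output at step $k$ of round $j$. Taking $\eta$ small enough for both chains, we have

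$$Y_{j,k}<Y_{j,T+1}<Y_{j,T+2}<Y_{j,T+3}<Y_{j,T+4}<Y_{j+1,k'} \tag{4.3}$$

for $j<n-1$ and $1\le k,k'\le T$. Moreover, the numbers $Y_{j,k}-jP$ with $k\le T$ are positive and satisfy (b) and (c).

**Step 4: restoring conditions (b) and (c).** Since $T+4$ is even, a chain is on duty at the same steps in every round. By (4.3), its outputs on duty form a nondecreasing sequence. Denote their distinct values by

$$1=e_1<e_2<\dots<e_{\bar n},\qquad\bar n=3n-2,$$

and set $e_0=0$. These values are the $n$ numbers $jP+1$, together with $Y_{j,T+1},Y_{j,T+3}$ for chain 1, or $Y_{j,T+2},Y_{j,T+4}$ for chain 2.

Let $v$ be the output at a step off duty other than the very last step, and let $e_l$ be the output at the following step. Then

$$e_{l-1}<v<e_l. \tag{4.4}$$

For steps $k<T$ of a round, this follows from (4.3) and $jP<v<jP+1$. For $k=T$, it follows from (4.3) and the reversed inequality in (c). For $k>T$, it follows from (4.3). At the very last step, chain 1 is off duty and its output exceeds $e_{\bar n}$.

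Choose $\delta>0$ smaller than all the differences $e_l-v$ in (4.4) and all the differences $e_l-e_{l-1}$. Define

$$E_l(y):=1+\rho_l(y-e_l),\qquad \rho_1:=1,\qquad \rho_{l+1}:=\frac{\rho_l\,\delta}{e_{l+1}-e_l+\delta}.$$

The slopes $\rho_l$ decrease, and $E_l$ meets $E_{l+1}$ at $\omega_l:=e_l-\delta$. Hence $E:=\min_lE_l$ is increasing and concave, with kinks $0<\omega_1<\dots<\omega_{\bar n-1}$ and $E(0)=0$. Append $[E]$ to the chain. This does not affect the preceding gates. In position $l-1$, the new block computes $E_l$.

We claim that at a step on duty with input $e_l$, the block $[E]$ is in position $l-1$, and so has output 1. This is true at the first step for chain 1. For chain 2, the first input is below $\omega_1$. Its output is then below 1, and the block is still in position 0 at the second step.

Suppose the claim holds at some step on duty. By Lemma 4.4(ii), the block moves to position $l^+-1$, where $l^+=\min(l+1,\bar n)$. Let the next step on duty, if there is one, have input $e_{l'}$, so that $l\le l'\le l^+$. By (4.4), the input $v$ at the intervening step satisfies

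$$e_{l'-1}<v<e_{l'}-\delta.$$

The output at that step is $E_{l^+}(v)<1$. By Lemma 4.4(ii), the block then moves to position $l'-1$. This proves the claim, and also (c) before the last step. At the last step, chain 1 has output $E_{\bar n}(v)>1$. No ties occur.

We have obtained a schedule of length $n(T+4)-4$. The block $[E]$ joins the last absolute block, so each chain has order $2J$. The core has at most $M$ gates per chain, and the other gates number

$$2J(2n-1)+(3n-2)\le7Jn.\qquad∎$$

### 4.3. Back to the tridiagonal problem

*Proof of Theorem 4.1.* Start with two chains of one gate each, namely multiplication by 1 and multiplication by $1/2$. The times $t^1=1$ and $t^2=2$ form a schedule. Apply Proposition 4.5 for $j=0,\dots,r-1$, with $J=2^j$ and $n=2^{r-j}$. Each application multiplies $T+4$ by $n$. We obtain two chains with at most $1+7r2^r$ gates each and a schedule of length

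$$T=6\cdot2^{r(r+1)/2}-4. \tag{4.5}$$

By appending multiplications by 1, we may assume that their lengths satisfy $M_1+M_2+3=N$.

Let $\Gamma_{\nu,l}(y,t)$ denote the output of the $l$th gate of chain $\nu$. Consider the vector of $N$ unknowns

$$u=(u_{1,0},\dots,u_{1,M_1},\ t,\ u_{2,M_2},\dots,u_{2,0}).$$

For $\varepsilon>0$, put $u_{\nu,M_\nu+1}:=t$ and $y_{\nu,l}:=(u_{\nu,l+1}-u_{\nu,l})/\varepsilon$. To the unknowns $u_{\nu,0}$, $u_{\nu,l}$ $(1\le l\le M_\nu)$, and $t$, we attach the respective equations

$$\begin{aligned}
u_{\nu,0}-y_{\nu,0}&=0,\\
\Gamma_{\nu,l}(y_{\nu,l-1},u_{\nu,l})-y_{\nu,l}+\varepsilon u_{\nu,l}&=0,\\
\max\big(y_{1,M_1}+\varepsilon y_{2,M_2},\ y_{2,M_2}+\varepsilon y_{1,M_1}\big)-1+\varepsilon t&=0.
\end{aligned}\tag{4.6}$$

Let $b$ select the state of a switch. Let $a$ select the branch of a convex gate or of the last maximum. The left-hand side of (4.6) then has the form $\max_a(B^{a,b}u+c^{a,b})$.

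For a branch (4.1), the second line of (4.6) has off-diagonal entries $-\lambda/\varepsilon$ and $-1/\varepsilon$, and row sum $\lambda'+\varepsilon$. The first line has off-diagonal entry $-1/\varepsilon$ and row sum 1. The last line has off-diagonal entries $-1/\varepsilon$ and $-1$, and row sum $\varepsilon$. This proves (H2) and assertion (i).

With $x=-u$, the left-hand side of (4.6) is $-F^\beta(x)$. Hence step (ii) of Algorithm Ho-3 selects the state with the smaller output at each switch. In the other rows, the choice of $b$ has no effect.

Fix the states and let $\varepsilon\to0$. Use $t$ and the $y_{\nu,l}$ as unknowns, so that

$$u_{\nu,l}=t-\varepsilon\sum_{l'=l}^{M_\nu}y_{\nu,l'}.$$

For each choice of branches, (4.6) is a linear system whose coefficients are polynomials in $\varepsilon$. At $\varepsilon=0$, its first two lines express every $y_{\nu,l}$ as an affine function of $t$ with positive slope, and its last line determines $t$. The limiting system is therefore nonsingular.

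The solution of (4.6) solves one of these finitely many linear systems, so it remains bounded as $\varepsilon\to0$. At any limit point, the $y_{\nu,l}$ are the values computed by the chains at time $t$, and

$$\max(y_{1,M_1},y_{2,M_2})=1. \tag{4.7}$$

Both outputs are strictly increasing in $t$, so (4.7) determines the limit uniquely.

For the states at step $k<T$ of the schedule, conditions (b) and (c) show that the limiting time is $t^k$. There are no ties at that time. By (4.2), for small $\varepsilon$ the choice of Algorithm Ho-3 at every switch is unique and agrees with the update of the chains. We fix one $\varepsilon$ that works for all $k<T$.

Suppose that the algorithm stopped at a step $k\le T-2$. Its current controls would be maximizers, so the states at steps $k$ and $k+1$ would coincide. Then (4.7) would give $t^k=t^{k+1}$. This is impossible, since the chain with output 1 at step $k$ has output less than 1 at step $k+1$. The algorithm therefore performs at least $T-1$ iterations, and (4.5) gives assertion (ii). ∎

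*Remark 4.6 (games on a path).* The run just constructed is unchanged if each row is multiplied by a positive number depending on its control. Indeed, the vectors $x^k$ are unchanged, and the choice between two controls is determined by the sign of the residual of the unused one. We may thus make all row sums equal to 1. Dividing by a large common constant then gives $B^{a,b}=I-\zeta P^{a,b}$, as in Example 2. Hence the lower bound holds for turn-based discounted stochastic games on a path with two actions per state.

*Remark 4.7 (size of the coefficients).* The discount factor in Remark 4.6 depends on $N$. This is unavoidable: for these games, [10] bounds the number of iterations by $O\big(\frac N{1-\zeta}\log\frac N{1-\zeta}\big)$, so $1/(1-\zeta)$ must grow faster than any power of $N$. We have not bounded the number of digits of the data. Theorem 4.1 therefore makes no claim in terms of the binary length of the input, nor about mesh refinement for one fixed Isaacs equation.

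## Appendix A. Proof of Lemma 4.4

(i) Let $y\ge\omega_\pi$, and assume that $y$ does not exceed the first kink after $\omega_{\pi+1}$, if there is one. A gate with threshold at least $\omega_{\pi+1}$ is either a switch in state 0 or a convex gate with threshold at least $y$. A gate with threshold in $(y,\omega_{\pi+1})$ is convex. All these gates come first in the block and return $y$.

Let $\theta_l>\dots>\theta_1$ be the remaining kinks, with ratios $\gamma_l,\dots,\gamma_1$. They are all at most $y$, and the switches among them are in state 1. Each of these gates receives a value at least equal to its threshold, applies $\ell^1$, and returns a value at least equal to its threshold. The output of the block is thus

$$\psi'(0)\big[\theta_1+\gamma_1(\theta_2-\theta_1)+\dots+\gamma_1\cdots\gamma_l\,(y-\theta_l)\big],$$

or $\psi'(0)y$ if $l=0$. This is the value at $y$ of the function obtained from $\psi$ by suppressing the kinks from $\omega_{\pi+1}$ on, which proves the first two assertions. If $\psi$ is concave, every gate is affine in a fixed state, which proves the third.

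(ii) Since $\pi'+1\ge\pi$, each gate at a kink above $\omega_{\pi'+1}$ is either a switch in state 0 or a convex gate with threshold above $y$. All these gates return $y$. So every switch with threshold at least $\omega_{\pi'+1}$ receives $y$ and is put in state 0.

In any state, a gate of gain 1 and threshold $\theta$ maps $z$ to a value at least $\min(z,\theta)$. A switch with threshold $\omega\le\omega_{\pi'}$ is preceded only by gates with larger thresholds, and $y>\omega$. Its argument therefore exceeds $\omega$, and it is put in state 1. ∎
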